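# A Derivative-Free Proof of the CoRoute Reuse Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the CoRoute paper certifies a cached policy after the edge counts and incoming flow of a subgraph change. It bounds the fitting loss and both path divergences to the new optimum, even with cycles and an inexact cache. We prove the full theorem from one induction, one application of convexity and one scalar inequality. The proof takes no derivative, solves no linear system and needs no separate argument that the optimum is interior. Its central step adapts a mixing argument of Topsøe from probability laws to flows. The same proof covers stochastic transitions and convex constraints on the flow.

## 1 Introduction

A learner that repeatedly fits a policy to changing edge counts may prefer to keep part of an earlier fit. CoRoute (Anonymous, 2026, Theorem 4.1) bounds the error of doing so by a quantity computed from the stored flow and the new data.

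The original proof derives exact remainder identities and then discards nonnegative terms. These identities need preparation. The optimum must be shown to be positive, so that the objective can be differentiated there. Each flow must also be identified with the expected edge counts of its policy. The theorem, however, asserts only inequalities. *Can they be proved without this preparation?*

They can, if the flow and the policy are treated as separate arguments of the objective. Pairing the cached and optimal flows with the cached and optimal policies gives four numbers, and the theorem follows by putting them in order.

This note contributes:

- **Main result: a shorter proof at full strength.** One mixing inequality replaces the boundary analysis, the first-order condition and the expansion of the entropy (Theorem 4.1).
- **A one-sided treatment of cycles.** We only need expected visits to be at most the flow. The induction that shows this also proves termination (Lemma 3.1).
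- **Consequences.** We recover CoRoute's exact-reuse criterion and sharp mean-exposure bound, and extend the certificate to stochastic and constrained modules (Section 5).

Sections 2–5 give the definitions and statements, and Section 6 compares the two proofs. Appendix A contains the entire proof of the main theorem. No cited result is used as a step in any proof.

## 2 Problem Setup: Reusing a Policy in a Module

### 2.1 Flows and policies

A *module* is a finite directed graph without isolated states, with an entry $s$ and an exit $t$. The entry has no incoming edge, the exit has no outgoing edge, and each edge belongs to some $s$–$t$ walk. Cycles, loops and parallel edges are permitted. Edge $e$ runs from $s_e$ to $t_e$.

For an edge vector $w\ge0$, put $w_v=\sum_{e:s_e=v}w_e$. The set $\mathcal W$ of *unit flows* is defined by

$$
w_v=\mathbf 1\{v=s\}+\sum_{e:t_e=v}w_e\qquad(v\ne t).\tag{1}
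$$

A *potential* is a real function $h$ on states with $h(t)=0$, and $(Dh)_e=h(s_e)-h(t_e)$. By (1), $\sum_e w_e(Dh)_e=h(s)$ for every $w\in\mathcal W$.

Fix a strictly positive $w_0\in\mathcal W$, the *cache*. It need not be optimal for any problem. The policy of a unit flow is $\pi_w(e)=w_e/w_{s_e}$. At a state with $w_v=0$, we let $\pi_w$ agree with $\pi_{w_0}$. In all cases $w_e=w_{s_e}\pi_w(e)$. Let $P_w$ be the law of the walk that starts at $s$, follows $\pi_w$ and stops at $t$. For an indexed flow $w_i$ we write $\pi_i$ and $P_i$.

### 2.2 The fitting cost and the certificate

We use natural logarithms and $0\log0=0$. For $x\ge0$ and $a>0$, the function $D_{\rm g}(x\|a)=x\log(x/a)-x+a$ is nonnegative and strictly convex in $x$.

Fix exposures $\ell_e>0$ and $\lambda>0$, and set $k_e=\ell_e/\lambda$. For counts $c'_e>0$, the fitting cost is

$$
J_{c'}(f)=\sum_e k_eD_{\rm g}(f_e\|c'_e)+\sum_e f_e\log\frac{f_e}{f_{s_e}}.\tag{2}
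$$

At throughput $z>0$, let $w_1$ minimize $H(w)=J_{c'}(zw)/z$ over $\mathcal W$. The *reuse loss* is $\mathcal E=z\{H(w_0)-H(w_1)\}$. With $\mathfrak e(y)=e^{-y}-1+y$, the certificate is

$$
\Psi(h;\theta,w_0)=\sum_e k_ew_{0,e}\,\mathfrak e\!\left(\theta_e+\frac{(Dh)_e}{k_e}\right),
\qquad
\theta_e=\log\frac{zw_{0,e}}{c'_e}+\frac{\log\pi_0(e)}{k_e}.\tag{3}
$$

## 3 From flow conservation to path divergence

We now allow the policy in the entropy term to differ from the flow's own policy. For a policy $\pi$ that is positive wherever $w$ is, define

$$
G(w,\pi)=\sum_e k_eD_{\rm g}(w_e\|c'_e/z)+\sum_e w_e\log\pi(e).\tag{4}
$$

Then $H(w)=G(w,\pi_w)$. For fixed $\pi>0$, the function $G(\cdot,\pi)$ is a sum of strictly convex functions of one variable. The next lemma says that substituting another policy lowers $G$ by at least the Kullback–Leibler (KL) divergence between the path laws.

**Lemma 3.1 (Path divergence from a change of policy).** *For every $w\in\mathcal W$, the walk with law $P_w$ has finite expected length. If $u\in\mathcal W$ and $\pi_u>0$, then*

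$$
0\le \mathrm{KL}(P_w\|P_u)\le H(w)-G(w,\pi_u).\tag{5}
$$

This is the only part of the argument that concerns paths.

## 4 Main result: the reuse certificate from four values

**Theorem 4.1 (Joint-change certificate; Anonymous, 2026).** *For every module, all positive $\ell,\lambda,c',z$, every positive $w_0\in\mathcal W$ and every potential $h$,*

$$
\frac{\mathcal E}{z}+\mathrm{KL}(P_1\|P_0)\le\Psi(h;\theta,w_0),
\qquad
\mathrm{KL}(P_0\|P_1)\le\frac{\mathcal E}{z}.\tag{6}
$$

*In particular, $\mathcal E\le z\Psi$ and $\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)\le\Psi$.*

**How the proof goes.** We establish the chain

$$
\boxed{H(w_0)-\Psi\;\le\;G(w_1,\pi_0)\;\le\;H(w_1)\;\le\;G(w_0,\pi_1)\;\le\;H(w_0).}\tag{7}
$$

The first inequality is checked one edge at a time. The third holds because mixing $w_0$ into $w_1$ cannot improve on $w_1$. By Lemma 3.1, the second has slack at least $\mathrm{KL}(P_1\|P_0)$ and the fourth has slack at least $\mathrm{KL}(P_0\|P_1)$. The left and right halves of (7) are therefore the two claims in (6).

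## 5 Consequences for exact reuse and broader models

### 5.1 Exact reuse and mean exposure

The next two statements are due to Anonymous (2026, Appendix H.1 and Corollary 5.1). We reprove them to show that they do not depend on the longer argument.

**Proposition 5.1 (The optimized certificate).** *The minimum $\mathcal B(\theta;w_0)=\min_h\Psi(h;\theta,w_0)$ is attained at a unique potential, and*

$$
\mathcal B(\theta;w_0)=0\iff w_0=w_1\iff(k_e\theta_e)_e\in\operatorname{range}D.\tag{8}
$$

*If $w_0$ is optimal for earlier positive data $(c,z_0)$, then $\mathcal B(\theta;w_0)=\mathcal B(\zeta;w_0)$, where $\zeta_e=\log\frac{zc_e}{z_0c'_e}$.*

**Corollary 5.2 (Mean exposure).** *If $w_0$ is optimal for $(c,z_0)$ and $c'=c$, then*

$$
\mathcal E\le\frac{\sum_e\ell_ew_{0,e}}{\lambda}\,D_{\rm g}(z\|z_0).\tag{9}
$$

*For any fixed $\lambda>0$ and $z/z_0\ne1$, the constant cannot be improved.*

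### 5.2 Stochastic transitions and constrained flows

Stochastic dynamics are left as a future direction by Anonymous (2026, Appendix K.1). The present proof handles them with a change of notation.

Consider finitely many states and actions, a set of absorbing exits, and an initial law $b$ on the other states. Each non-exit state has at least one action, and action $e$ leads from $s_e$ to $v$ with probability $p(v\mid e)$. Paths record both states and actions. Potentials vanish on the exits. Replace (1) and the definition of $D$ by

$$
w_v=b_v+\sum_e w_e\,p(v\mid e),\qquad (Dh)_e=h(s_e)-\sum_v p(v\mid e)h(v),\tag{10}
$$

where the first equation is imposed at non-exit states.

**Proposition 5.3 (Stochastic and constrained modules).** *In this model, let $\mathcal C\subseteq\mathcal W$ be a convex set containing the positive cache $w_0$. If $w_1$ minimizes $H$ over $\mathcal C$, then (6) holds for every potential $h$.*

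For example, $\mathcal C$ may impose edge capacities or prescribe the mass leaving through each exit.

## 6 Comparison with the original proof

The original proof is in Appendix H.2 of Anonymous (2026) and draws on three other appendices of that paper. The table lists what each proof uses.

| Task | Original proof | This proof |
|---|---|---|
| Rule out zeros at the optimum | Boundary expansion with $t\log t$ terms, treating empty states separately (its Appendix G) | By-product of the mixing inequality |
| Use optimality | Gradient, first-order condition and Bregman expansion of the entropy (its Appendix H.2) | The same mixing inequality |
| Show that walks terminate | Geometric tail bound (its Appendix A) | One induction |
| Relate flows to visits | Spectral radius below one and uniqueness for a linear system (its Appendices A and I.2) | The same induction |
| Produce $\Psi$ | Scalar conjugate of $D_{\rm g}$ (its equation (31)) | The same scalar inequality |

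The simplification lies in the first four rows. The last ingredient is taken from the original proof.

## 7 Related work

**Entropy games.** Comparing an optimizer with its mixture with a competitor, and scoring both by the mixture, is Topsøe's (1979) argument for the maximum-entropy game. It is closely related to Csiszár's (1975) Pythagorean inequality. Grünwald & Dawid (2004) extend the game to general losses, and Ziebart et al. (2010) give a worst-case log-loss interpretation of maximum causal entropy. Our adaptation mixes flows instead of path laws and carries a convex edge penalty through the argument.

**Suboptimality and divergence.** Neu et al. (2017) identify the Bregman divergence of conditional entropy. O'Donoghue (2022) and Schlaginhaufen & Kamgarpour (2026) relate regularized suboptimality to KL in discounted and finite-horizon models, respectively. The closest analogue of (6) with a nonlinear convex cost is the entropy sandwich of Nitanda et al. (2022, Proposition 1) and Chizat (2022). The proofs of O'Donoghue and of Nitanda et al., like CoRoute's, pass through a first-order optimality condition. We know of no earlier proof of Theorem 4.1 other than the original.

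**Flows and duality.** Domination of expected visits by a nonnegative solution of the flow equations is standard. Dufour & Prieto-Rumeau (2023) give a decomposition of such solutions for absorbing processes on general spaces. The edgewise bound is an instance of the Fenchel–Young inequality, which also underlies the route-choice duality of Fosgerau & Sørensen (2026) and the gap certificates of Aubin-Frankowski & De Castro (2026).

## 8 Discussion and conclusion

The reuse certificate rests on flow conservation and on convexity of the cost at a fixed policy. The tools used here are classical, and the contribution is an arrangement of them that removes the analytic and Markov-chain preliminaries. We do not rederive the exact remainder identities of the original proof, which are not part of the theorem. Proposition 5.3 concerns an isolated module and does not extend CoRoute's completion or acceptance steps.

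## References

Anonymous. CoRoute: Certified inverse learning from incomplete trajectories. Under review for ICLR 2027, 2026.

Pierre-Cyril Aubin-Frankowski and Yohann De Castro. Fenchel–Young duality gaps: Certified early stopping for regularized inverse problems. arXiv:2609.17629, 2026.

Lénaïc Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. *Transactions on Machine Learning Research*, 2022.

Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

François Dufour and Tomás Prieto-Rumeau. Absorbing Markov decision processes. arXiv:2309.07059, 2023.

Mogens Fosgerau and Jesper R.-V. Sørensen. Convex duality in perturbed utility route choice. arXiv:2604.20220, 2026.

Peter D. Grünwald and A. Philip Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4):1367–1433, 2004.

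Gergely Neu, Anders Jonsson, and Vicenç Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

Atsushi Nitanda, Denny Wu, and Taiji Suzuki. Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469, 2022.

Brendan O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

Andreas Schlaginhaufen and Maryam Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

Flemming Topsøe. Information theoretical optimization techniques. *Kybernetika*, 15(1):8–27, 1979.

Brian D. Ziebart, J. Andrew Bagnell, and Anind K. Dey. Modeling interaction via the principle of maximum causal entropy. In *ICML*, pp. 1255–1262, 2010.

## A Proof of the reuse certificate

This appendix proves Lemma 3.1 and Theorem 4.1. It then checks that the optimum named in the theorem is well defined.

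### A.1 Proof of Lemma 3.1

For $v\neq t$, let $m_v^N$ be the expected number of departures from $v$ during the first $N$ steps under $\pi_w$. Then $m^0=0$ and

$$
m_v^{N+1}=\mathbf 1\{v=s\}+\sum_{e:t_e=v}m^N_{s_e}\pi_w(e).
$$

By (1), $(w_v)_v$ is a nonnegative fixed point of this monotone recursion. Induction gives $m_v^N\le w_v$, so the total expected departures $m_v=\lim_N m_v^N$ satisfy $m_v\le w_v$. In particular, the expected length $\sum_vm_v$ is finite.

The log-likelihood ratio of a path is the sum of $\log(\pi_w(e)/\pi_u(e))$ over its steps. These terms are bounded on the edges that the walk can use, and edge $e$ is used $m_{s_e}\pi_w(e)$ times on average. Let $d_v\ge0$ be the KL divergence of $\pi_w$ from $\pi_u$ at state $v$. Then

$$
\mathrm{KL}(P_w\|P_u)=\sum_vm_vd_v\le\sum_vw_vd_v=\sum_ew_e\log\frac{\pi_w(e)}{\pi_u(e)}=H(w)-G(w,\pi_u).\qquad\square
$$

### A.2 Proof of Theorem 4.1

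**Step 1: mix the cache with the optimum.** For $0<\alpha<1$, the unit flow $w_\alpha=(1-\alpha)w_0+\alpha w_1$ is positive. Optimality of $w_1$, convexity of $G(\cdot,\pi_\alpha)$ and (5) give, in that order,

$$
\begin{aligned}
H(w_1)\le G(w_\alpha,\pi_\alpha)
&\le(1-\alpha)G(w_0,\pi_\alpha)+\alpha G(w_1,\pi_\alpha)\\
&\le(1-\alpha)G(w_0,\pi_\alpha)+\alpha H(w_1).
\end{aligned}
$$

Hence $H(w_1)\le G(w_0,\pi_\alpha)$.

As $\alpha\uparrow1$, we have $\pi_\alpha\to\pi_1$. This is clear at states with $w_{1,v}>0$, and at any other state both policies equal $\pi_0$. Since $w_0>0$, a zero entry of $\pi_1$ would send $G(w_0,\pi_\alpha)$ to $-\infty$, contradicting the lower bound just proved. Therefore

$$
\pi_1>0\qquad\text{and}\qquad H(w_1)\le G(w_0,\pi_1).\tag{11}
$$

Now (5) gives the second inequality in (6):

$$
\mathrm{KL}(P_0\|P_1)\le H(w_0)-G(w_0,\pi_1)\le H(w_0)-H(w_1)=\mathcal E/z.
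$$

**Step 2: bound each edge separately.** For $w\in\mathcal W$, substituting the definition of $\theta$ into (4) gives

$$
G(w,\pi_0)-H(w_0)=\sum_ek_e\big\{D_{\rm g}(w_e\|w_{0,e})+\theta_e(w_e-w_{0,e})\big\}.\tag{12}
$$

Because $\sum_e(Dh)_e(w_e-w_{0,e})=0$, we may replace $\theta_e$ in this sum by $y_e=\theta_e+(Dh)_e/k_e$. For scalars $x\ge0$, $a>0$ and $y\in\mathbb R$,

$$
D_{\rm g}(x\|a)+y(x-a)=D_{\rm g}(x\|ae^{-y})-a\,\mathfrak e(y)\ge-a\,\mathfrak e(y).
$$

Applying this with $(x,a,y)=(w_e,w_{0,e},y_e)$ shows that $G(w,\pi_0)\ge H(w_0)-\Psi$. Taking $w=w_1$ and using (5) gives the first inequality in (6):

$$
\mathrm{KL}(P_1\|P_0)\le H(w_1)-G(w_1,\pi_0)\le\Psi-\mathcal E/z.
$$

The remaining claims follow from $\mathrm{KL}\ge0$ and from adding the two inequalities. $\square$

### A.3 Existence and uniqueness of the optimum

The argument above applies to any minimizer. To see that one exists, write the entropy term as $\sum_ew_e\log w_e-\sum_vw_v\log w_v$. Thus $H$ is continuous on the nonempty closed set $\mathcal W$. By (5), $H(w)\ge G(w,\pi_0)$, which tends to infinity with $\|w\|$, so the minimum is attained.

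Every minimizer has a positive policy by (11). It is therefore a positive flow, since (1) propagates positivity along each walk from $s$. If $w\ne w'$ were two minimizers with midpoint $u$, strict convexity and (5) would give

$$
H(u)=G(u,\pi_u)<\tfrac12G(w,\pi_u)+\tfrac12G(w',\pi_u)\le\min H,
$$

a contradiction.

## B Proofs of the consequences

This appendix proves the statements of Section 5. None of them is needed for Theorem 4.1.

### B.1 Proof of Proposition 5.1

**Attainment.** Every state has a walk to $t$, so $h\mapsto Dh$ is injective on potentials. The function $\mathfrak e$ is nonnegative and strictly convex, and it tends to infinity in both directions. Hence $\Psi$ is strictly convex and coercive in $h$, and has a unique minimizer.

**The zero set.** Since $\mathfrak e$ vanishes only at zero, $\mathcal B=0$ exactly when $(k_e\theta_e)_e\in\operatorname{range}D$. If $\mathcal B=0$, then (6) gives $\mathcal E=0$, so $w_0=w_1$ by uniqueness.

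Conversely, suppose $w_0=w_1$. Apply (11) with an arbitrary positive $w\in\mathcal W$ in the role of the cache. This gives $G(w,\pi_0)\ge H(w_0)$, so (12) is nonnegative. Take $w=w_0+\delta\xi$, where $D^\top\xi=0$ and $\delta$ is small and of either sign. The $D_{\rm g}$ terms are $O(\delta^2)$, which forces $\sum_ek_e\theta_e\xi_e=0$. Thus $(k_e\theta_e)_e\in(\ker D^\top)^\perp=\operatorname{range}D$.

**An exact earlier fit.** Let $\theta^{\rm old}$ be the residual in (3) for the data $(c,z_0)$, so that $\theta=\theta^{\rm old}+\zeta$. By (8) for the earlier problem, some potential $h_0$ satisfies $k_e\theta_e^{\rm old}=-(Dh_0)_e$. Hence $\Psi(h+h_0;\theta,w_0)=\Psi(h;\zeta,w_0)$ for all $h$, and the minima agree. $\square$

### B.2 Proof of Corollary 5.2

When $c'=c$, every $\zeta_e$ equals $\log(z/z_0)$. Theorem 4.1 and Proposition 5.1 give $\mathcal E\le z\Psi(0;\zeta,w_0)$. This is (9), because $z\,\mathfrak e(\log(z/z_0))=D_{\rm g}(z\|z_0)$.

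For sharpness we use the example of Anonymous (2026), with a test flow in place of the new optimum. Take edges $s\to v$, $v\to v$ and $v\to t$ with unit exposures. Set $z_0=1$, $z=r\ne1$ and

$$
w_0=(1,M,1),\qquad c=(1,c_M,1),\qquad c_M=M\Big(\frac M{M+1}\Big)^{\lambda}.
$$

Here $\operatorname{range}D$ consists of the vectors that vanish on the loop. The residual $\theta^{\rm old}$ vanishes there, so $w_0$ is the earlier optimum by (8).

Compare $w_0$ with the unit flow $(1,M/r,1)$. As $M\to\infty$, both entropy terms are $O(\log M)$ and $c_M/M\to1$. Therefore

$$
\mathcal E\ge\frac{D_{\rm g}(rM\|c_M)-D_{\rm g}(M\|c_M)}{\lambda}-O(\log M)=\frac M\lambda D_{\rm g}(r\|1)+o(M).
$$

The right side of (9) is $(M+2)D_{\rm g}(r\|1)/\lambda$, so the ratio of loss to bound tends to one. $\square$

### B.3 Proof of Proposition 5.3

In Appendix A.1, the recursion becomes

$$
m_v^{N+1}=b_v+\sum_em^N_{s_e}\pi_w(e)\,p(v\mid e).
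$$

It is still monotone, and $(w_v)_v$ is a fixed point by (10). The factors $b$ and $p$ cancel from the path likelihood ratio, so Lemma 3.1 holds with the same proof.

Step 1 of Appendix A.2 uses optimality only against the flows $w_\alpha$, which lie in $\mathcal C$. Step 2 uses the dynamics only through Lemma 3.1 and the identity $\sum_e(Dh)_e(w_e-w_{0,e})=0$. That identity still holds, since (10) gives $\sum_ew_e(Dh)_e=\sum_vb_vh(v)$ for every unit flow. $\square$
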